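\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{float}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{babel}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}

\title{A Proof of the Ladder Leaderboard Bound without Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ladder leaderboard stays accurate even when a participant adapts to its
feedback. Zheng proved this for a participant with several accounts, by
encoding and counting all the classifiers that the participant might submit.
We prove the same theorem, with the same constants, without encoding or
counting anything. We compare Ladder with a blind leaderboard, which ignores
the data and raises scores at random. The probability that the two give the
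same feedback is a one-line product, and the theorem follows from Hoeffding's
inequality for the blind leaderboard.
\end{abstract}

\section{Introduction}

A machine learning competition asks its participants to predict labels that
only the host knows. While it runs, the host scores each submission on a
validation set and posts the result on a leaderboard. A participant who reads
these scores can steer later submissions toward the validation set. The posted
scores then overstate the quality of the models.

As a defense, Blum and Hardt \cite{blum} designed \emph{Ladder}, a leaderboard
that moves only after a clear improvement. Zheng \cite{zheng} reduced it to a
single rule: show the best score of each account, rounded to a fixed precision.
The main theorem of \cite{zheng} says that with $n$ validation samples, $M$
accounts and $k$ submissions, a suitable precision keeps the error within
$O(\sqrt[3]{M\log k/n})$.

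The difficulty is that the submissions depend on the validation set. All the
proofs we know for Ladder deal with this by counting, following the description
length method of Dwork et al.\ \cite{dwork}. They collect every classifier that
the participant would submit under any possible feedback, bound the size of
this collection, and take a union bound over it. In \cite{blum} and in the
textbook \cite{recht}, the collection is a tree whose nodes are encoded as bit
strings. Zheng uses a shorter code for each account, and Roth and Smith
\cite{roth} assemble a code through a composition theorem. Recently, Bertran,
Roth and Wu \cite{bertran} treated a Ladder with one-bit feedback by counting
binary strings with few ones. Noisy variants of Ladder have been analyzed
through differential privacy \cite{hardt,allouah}, but those arguments need the
noise.

Can the count be avoided? We show that it can. Let the participant play a
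second time, against a \emph{blind} leaderboard that answers each submission
with a geometrically distributed raise. This leaderboard reveals nothing about
the data, so the classical bound for non-adaptive submissions applies to it.
With a probability that we can write down exactly, it also happens to repeat
the feedback of Ladder. Dividing the first quantity by the second gives the
theorem. We recall the mechanism (Section~\ref{sec:ladder}), state the theorem
(Section~\ref{sec:sample}), prove it (Section~\ref{sec:proof}), and compare the
proof with the earlier ones (Section~\ref{sec:discussion}).

Several ingredients are borrowed. That a score can climb only a limited number
of steps is the key observation of \cite{blum}, and charging a jump in
proportion to its height comes from \cite{zheng}. Comparing an adaptive
experiment with an independent one is the principle behind max-information
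\cite{dwork}, and paying for a lucky guess is a standard device in
cryptographic reductions. A random guess is also a close relative of a weighted
union bound; see \cite{sun} for a recent allocation of error over feedback
histories. Our contribution is the coupling with geometric raises, which leaves
nothing to count. To our knowledge, it has not been used for Ladder before.

\section{Simplified Ladder leaderboard\label{sec:ladder}}

\paragraph*{Notation.}
The precision is a number $\eta\in(0,1]$. We write $[x]_{\eta}$ for the integer
multiple of $\eta$ closest to $x$, with any fixed rule for ties. The logarithm
$\log$ is in base $2$, and $\ln$ is in base $e$.

\medskip
The host runs one copy of Algorithm~\ref{alg:ladder} for each account. In
\cite{zheng} the initial value is $-\infty$. Since scores are nonnegative,
starting from $0$ produces the same feedback.

\begin{algorithm}[H]
\caption{Simplified Ladder \cite{zheng}\label{alg:ladder}}
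Start with $R_{0}\leftarrow0$.

\textbf{for} the account's submissions $f_{1},f_{2},\ldots$ \textbf{do}

\qquad Display
$R_{t}\leftarrow\max\left(R_{t-1},\,[\text{validation accuracy of }f_{t}]_{\eta}\right)$.

\textbf{end for}
\end{algorithm}

We call a raise of $\eta$ a \emph{step}. A displayed score moves up by whole
steps and never exceeds $1+\eta/2$. Hence, over the whole competition, an
account climbs at most
\[
L:=\left\lfloor 1/\eta+1/2\right\rfloor
\]
steps. For the usual precisions $0.1,0.01,\ldots$, this is just $1/\eta$.

\section{Sample complexity\label{sec:sample}}

The validation set $S$ consists of $n$ independent samples $(x_{i},y_{i})$ from
a distribution $\mathcal{D}$ on $\Omega\times\{0,1\}$. A classifier
$f:\Omega\to\{0,1\}$ has true accuracy and validation accuracy
\[
R_{\mathcal{D}}(f):=\Pr_{(X,Y)\sim\mathcal{D}}\{f(X)=Y\},\qquad
R_{S}(f):=\frac{1}{n}\sum_{i=1}^{n}1_{\{f(x_{i})=y_{i}\}}.
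\]

The participant has $M$ accounts and plays $k$ rounds. In each round, a
strategy $\mathcal{A}$ chooses an account and a classifier, and then sees the
new score of that account. Both choices may depend arbitrarily on the earlier
scores of all $M$ accounts and on a random seed $\omega$ independent of $S$. As
in \cite{zheng}, the strategy has no other access to $S$. We take
$\mathcal{A}$ to be defined on every sequence of scores. On sequences that
Ladder cannot produce, it may, for example, submit a constant classifier from
the first account.

Let $f_{1}^{m},\ldots,f_{k_{m}}^{m}$ be the submissions made from account $m$,
so that $\sum_{m}k_{m}=k$, and let $R_{1}^{m},\ldots,R_{k_{m}}^{m}$ be the
scores displayed in reply. The \emph{leaderboard error} of this account is
\[
\mathrm{lberr}_{m}:=\max_{1\le t\le k_{m}}
\left|R_{t}^{m}-\max_{1\le i\le t}R_{\mathcal{D}}(f_{i}^{m})\right|,
\]
or $0$ if the account is never used.

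\begin{thm*}[Zheng \cite{zheng}]
For every distribution $\mathcal{D}$, every $\eta\in(0,1]$, and every strategy
with $M$ accounts and $k$ submissions,
\begin{equation}
\Pr\left\{ \max_{1\le m\le M}\mathrm{lberr}_{m}>\eta\right\}
\le\exp\left(-\frac{\eta^{2}n}{2}+\left(\frac{M}{\eta}+1\right)\log2k+1\right).
\label{eq:main}
\end{equation}
In particular, for $\eta=\min\{1,\,2\sqrt[3]{M\log(2k)/n}\}$, all accounts have
leaderboard error at most $\eta$ with probability at least
$1-\exp(-n^{1/3}/2)$.
\end{thm*}

For $k\ge2$, this precision is $O(\sqrt[3]{M\log k/n})$. Equivalently,
$O(M\epsilon^{-3}\log k)$ samples suffice for an error of $\epsilon$.

\section{Proof of Theorem\label{sec:proof}}

Call a classifier $f$ \emph{misjudged} if
$|R_{S}(f)-R_{\mathcal{D}}(f)|>\eta/2$. The only outside result we use is
Hoeffding's inequality \cite{hoeffding}: the mean of $n$ independent
$[0,1]$-valued variables differs from its expectation by more than
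$\varepsilon$ with probability at most $2e^{-2\varepsilon^{2}n}$. Thus, for $k$
classifiers chosen independently of $S$,
\begin{equation}
\Pr\{\text{one of them is misjudged}\}\le2k\,e^{-\eta^{2}n/2}.\label{eq:hoef}
\end{equation}

\begin{proof}
Let $E$ be the event in (\ref{eq:main}). If no submission is misjudged, then
every $[R_{S}(f_{i}^{m})]_{\eta}$ is within $\eta$ of
$R_{\mathcal{D}}(f_{i}^{m})$, and the same holds for their maxima over
$i\le t$. So on $E$, some submission to Ladder is misjudged.

Put $q=1/(2k)$, and draw $G_{1},\ldots,G_{k}$ independently of each other and
of $(S,\omega)$, with
\[
\Pr\{G_{t}=j\}=(1-q)\,q^{j},\qquad j=0,1,2,\ldots
\]
Run $\mathcal{A}$ again, with the same seed, against the \emph{blind
leaderboard}: all accounts start at $0$, and the account used in round $t$ is
raised by $G_{t}$ steps. The submissions of this run are functions of
$(\omega,G)$, so (\ref{eq:hoef}) applies to them.

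Let $d_{t}$ be the number of steps that Ladder awards in round $t$ of the real
run. The vector $d$ and the event $E$ are determined by $(S,\omega)$, and
$d_{1}+\cdots+d_{k}\le ML$. As $(1-q)^{k}\ge1-kq=1/2$,
\begin{equation}
\Pr\{G=d\mid S,\omega\}=(1-q)^{k}\,q^{d_{1}+\cdots+d_{k}}
\ge\tfrac{1}{2}(2k)^{-ML}.\label{eq:guess}
\end{equation}
When $G=d$, the two runs coincide: in each round the same past leads to the
same account and classifier, and this account receives the same raise.
Therefore
\[
\tfrac{1}{2}(2k)^{-ML}\Pr(E)
\le\Pr\{E\text{ and }G=d\}
\le\Pr\{\text{a blind submission is misjudged}\}
\le2k\,e^{-\eta^{2}n/2},
\]
that is,
\begin{equation}
\Pr(E)\le2\,(2k)^{ML+1}e^{-\eta^{2}n/2}.\label{eq:sharp}
\end{equation}

The rest is arithmetic. We have $L\ln2\le1/\eta$. This is clear for $L=1$, and
for $L\ge2$ it follows from $L\ln2\le\frac{3}{4}L\le L-\frac{1}{2}$. Hence
$(2k)^{ML+1}\le\exp((M/\eta+1)\log2k)$, and (\ref{eq:sharp}) gives
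(\ref{eq:main}).

For the last claim, if $\eta=1$, then all scores lie in $[0,1]$ and the error
cannot exceed $\eta$. Otherwise $\eta^{3}n=8M\log2k$, and the exponent in
(\ref{eq:main}) is at most
\[
-\frac{\eta^{2}n}{2}+\frac{3M\log2k}{\eta}=-\frac{\eta^{2}n}{8}
\le-\frac{n^{1/3}}{2}.\qedhere
\]
\end{proof}

\section{Discussion\label{sec:discussion}}

The proof shares three things with its predecessors: Hoeffding's inequality,
the allowance of $\eta/2$ for rounding, and the limit on the total climb. The
difference lies in the treatment of adaptivity. A counting proof, even in its
short binomial form, has to build the family of all potential submissions, index
it by combinatorial objects, estimate their number, and control the whole family
at once. Here the product (\ref{eq:guess}) replaces these steps. The only
classifiers that appear are those of two runs, and the only union bound is the
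classical one over $k$ submissions. Jumps of several steps, adaptive switching
between accounts and random strategies need no separate treatment, because
(\ref{eq:guess}) depends on the real run only through its total climb.

Nothing is lost in the constants. When $1/\eta$ is an integer,
(\ref{eq:sharp}) is exactly the intermediate estimate that \cite{zheng} obtains
before relaxing it to (\ref{eq:main}). For other precisions, rounding can add
one step to the $\lfloor1/\eta\rfloor$ counted there, as in
$[1]_{0.6}=1.2$. Our definition of $L$ covers this case.

Finally, the value $q=1/(2k)$ was chosen only to match \cite{zheng}. With
$B=ML$ and $q=B/(k+B)$, the product in (\ref{eq:guess}) is at least
$(1+B/k)^{-k}(1+k/B)^{-B}\ge e^{-B}(1+k/B)^{-B}$, and the same lines give
\[
\Pr(E)\le2k\left(e+\frac{ek}{B}\right)^{B}e^{-\eta^{2}n/2}.
\]
This is the form that the usual estimate of a binomial count would give, so
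that refinement needs no counting either.

\end{document}
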